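# Tight Complexity of the One-Source-at-a-Time Policy for Gradient Projection Routing

Claude

*Autonomous unpublished manuscript*

***Abstract*—The gradient projection method for optimal routing can update all sources at a time (AAA), or one source at a time (OSA) in round-robin order. We show that the comparison between the two policies is decided by the largest link flow $F$. Consider $n$-node networks with bounded path lengths, demands, marginal costs, curvatures, and numbers of active paths per origin–destination pair. For $n^{-2}\le\varepsilon\le2^{-13}$, OSA with its usual stepsize of order $1/n$ needs $\Theta((n+F^2/n)/\varepsilon)$ rounds in the worst case to reach relative accuracy $\varepsilon$. AAA with its usual stepsize needs $\Theta(n^2/\varepsilon)$ iterations, each as costly as a round. Thus OSA is $n$ times faster when capacities are bounded, and $n$ times slower when $F$ is of order $n^2$. No update rule satisfying Armijo's condition brings the worst case of round robin below $\Omega(F/\varepsilon)$ rounds. We also construct a network of bounded-capacity M/M/1 links, with given path sets, on which every constant stepsize that keeps the flows bounded needs $\Omega(n^2/\varepsilon)$ iterations, for any fixed number of sources updated per iteration. On this network, $n$ processors running AAA gain at most a constant factor over one processor running OSA.**

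***Index Terms*—Algorithm complexity, coordinate descent, lower bounds, parallel algorithms, routing.**

## NOMENCLATURE

| | |
|---|---|
| OD | Origin–destination. |
| GP | Gradient projection. |
| AAA, OSA | All at a time; one source at a time. |
| $W$ | Set of OD pairs. |
| $F$ | Upper bound on the link flows during a run. |
| $h$ | Upper bound on the number of links in a path used. |
| $1/a$ | Upper bound on the path stepsizes. |
| $\chi$ | Bound on the ratio of two path stepsizes. |
| $\theta$ | Constant in Armijo's condition. |

## I. INTRODUCTION

An implementation of Bertsekas's GP routing algorithm [2] must decide how many sources to update at once. The AAA policy updates all of them and is easy to parallelize. The OSA policy visits them in turn, permits a longer step, and is used in the sequential code [3]. In this paper, we determine the worst-case cost of this decision.

Tsai, Antonio, and Huang [1] bounded the number of AAA iterations by $O(\varepsilon^{-2}h_{\min}N_{\max})$. Here $h_{\min}$ is the diameter and $N_{\max}=O(n^2)$ is the largest number of paths through a link. Their comparison with OSA is inconclusive. Their abstract announces that OSA is better by a factor of $n$. Their Section V finds equal bounds for the two policies, judges such a gain unlikely, and infers that parallelization pays.

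The answer depends on the largest link *flow*, which does not appear in those bounds. A round of OSA, like an iteration of AAA, solves one shortest path problem per source, so we compare rounds with iterations. Under the restrictions stated in the abstract, AAA needs $\Theta(n^2/\varepsilon)$ iterations, and OSA behaves as follows.

| Largest link flow | OSA rounds, stepsize $\Theta(1/n)$ | Compared with AAA |
|---|---|---|
| $O(n)$ | $\Theta(n/\varepsilon)$ | $n$ times faster |
| $\Theta(n^{3/2})$ | $\Theta(n^2/\varepsilon)$ | equal |
| $\Theta(n^2)$ | $\Theta(n^3/\varepsilon)$ | $n$ times slower |

The assumptions of [1] force $F=O(1)$. In that model, therefore, the outcome judged unlikely does occur, and our lower bound shows that the gain cannot exceed order $n$.

The closest earlier work is on block coordinate descent, and our results differ from it in two ways. First, the general upper bounds of Beck and Tetruashvili [4] and Sun and Hong [5] grow with the norm $L$ of the full Hessian. For quadratic costs and stepsize $1/a$, the bound of [5] is proportional to $a+L^2/a$, up to logarithms. If $n^2$ paths share a link, then $L$ is of order $n^2$ even when that link carries one unit of flow. We follow the same plan of proof but replace $L$ by $hF$, which saves a factor of $n^2$ in the model of [1]. The improvement from $\varepsilon^{-2}$ to $\varepsilon^{-1}$ is a standard recursion and is not new. For concurrent flow with an exponential potential, Radzik [6] showed that round robin can replace random selection.

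Second, Sun and Ye [7] proved that cyclic exact coordinate minimization can be $n$ times slower than gradient descent. They used the matrix $\delta I+\mathbf{1}\mathbf{1}^T$, also studied in [8], and our dumbbell network realizes this matrix. Their proof uses the spectrum of a fixed linear iteration. The lower bound of Kamri *et al.* [9] also concerns fixed stepsizes. We use a maximum principle and summation by parts instead. This handles projection, unequal scalings, and adaptive stepsizes, and it gives the whole tradeoff between stepsize and load.

A comment on the link costs is needed. The network of Theorem 3 satisfies the assumptions of [1]. The networks of Theorems 2 and 4 contain high-capacity links and links of little or no curvature, so they do not. By Theorem 1, OSA cannot be as slow as in the last two rows of the table unless the link flows are large.

Section II describes the algorithm, and Section III states the results. Section IV proves the upper bounds. Sections V and VI prove the lower bounds for round robin and for parallel updates. Section VII concludes, and the Appendix proves Lemma 1.

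## II. OPTIMAL ROUTING PROBLEM AND THE UPDATE POLICIES

The network is a directed graph with $n$ nodes. Each OD pair $w\in W$ has a demand $r_w$ and a given set $P_w$ of simple paths. A routing assigns flows $x_p\ge0$ with $\sum_{p\in P_w}x_p=r_w$. A path is *active* if $x_p>0$. The flow on link $e$ is $f_e=\sum_{p\ni e}x_p$, and the cost is
$$D(x)=\sum_e D_e(f_e).$$
Its minimum is $D^*$. A routing is *$\varepsilon$-accurate* if $D(x)\le(1+\varepsilon)D^*$.

The link cost in [1] is $f/(C_e-f)$ for $f\le\rho_{\max}C_e$, continued beyond that point by its second-order Taylor polynomial. We call this the M/M/1 cost and take $3/4\le\rho_{\max}<1$.

The length of a path is $d_p=\sum_{e\in p}D'_e(f_e)$. To update $w$, GP chooses a shortest path $\bar p_w\in P_w$ and sets $\tilde d_p=d_p-d_{\bar p_w}$. It then moves the amount
$$\sigma_p=\min\{x_p,\alpha_p\tilde d_p\}\tag{1}$$
from every other $p\in P_w$ to $\bar p_w$. The *path stepsize* $\alpha_p$ includes the diagonal scaling and may change between iterations. In the notation of [1], it is $\alpha/m_p$.

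An iteration updates some OD pairs simultaneously and takes $x$ to $x'$. Its first-order gain is
$$G=\sum_p\sigma_p\tilde d_p=\nabla D(x)\cdot(x-x').$$
An AAA iteration updates all pairs. An OSA iteration updates the pairs of one origin, and a *round* visits every origin once. In *random OSA*, each iteration draws its origin independently and uniformly.

We use two conditions on the steps. The first is Armijo's condition, for a fixed $\theta\in(0,1)$:
$$D(x)-D(x')\ge\theta\,\nabla D(x)\cdot(x-x').\tag{2}$$
The second says that, throughout the run,
$$\frac1{\chi a}\le\alpha_p\le\frac1a.\tag{3}$$
By (1), condition (3) implies
$$\sum_p\sigma_p^2\le G/a.\tag{4}$$
The constant stepsizes and bounded scalings of [1] satisfy both conditions, with $a=\Theta(h_{\min}N_{\max})$ for AAA and $a=\Theta(nh_{\min})$ for OSA.

## III. COMPUTATION MODEL AND COMPLEXITY RESULTS

The constants in the following assumptions are positive and independent of $n$.

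- **(A1)** Each $D_e$ is convex and twice continuously differentiable on $[0,\infty)$, with $D_e(0)=0$, $D'_e\ge D'_{\min}$, and $D''_e\le D''_{\max}$.
- **(A2)** The demands satisfy $r_{\min}\le r_w\le r_{\max}$, and each OD pair has at most $J$ active paths at each iteration.
- **(A3)** At each iterate, $D'_e(f_e)\le D'_{\max}$ on every link.

Let $h$ bound the number of links in every active or chosen path, and let $F$ bound the link flows at all iterates. From (A1) and (A2),
$$D^*\ge D'_{\min}r_{\min}|W|.\tag{5}$$

The model of [1] satisfies (A1)–(A3) with $h=O(h_{\min})$. It also has capacities $C_e=\Theta(1)$. The M/M/1 cost has $D''_e\ge2/C_e^2$ everywhere, so (A3) gives $f_e\le C_e^2D'_{\max}/2$. Hence $F=O(1)$ in that model.

*Lemma 1:* Assume (A1) and (3). Suppose that, in an iteration, each link lies in exactly one of $p$ and $\bar p_w$ for at most $B$ paths $p$ with $\sigma_p>0$. If $a\ge2D''_{\max}hB$, then (2) holds with $\theta=1/2$.

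One can always take $B=Jn$ for OSA and $B=Jn^2$ for AAA. This is the origin of the usual stepsizes.

Below, $O(\cdot)$ hides $\theta$, $\chi$, and the constants of (A1)–(A3). In Theorems 2–4, $\Omega(\cdot)$ hides only absolute constants, and the networks depend on $\varepsilon$ through their costs or their initial routings.

*Theorem 1:* Assume (A1)–(A3), (2), and (3) with $a\ge h$.

(a) OSA is $\varepsilon$-accurate after $O\big((a+h^2F^2/a)/\varepsilon\big)$ rounds.

(b) AAA is $\varepsilon$-accurate after $O(a/\varepsilon)$ iterations.

(c) Random OSA has expected cost at most $(1+\varepsilon)D^*$ after $O(na/\varepsilon)$ iterations.

In the model of [1], part (a) gives $O(nh_{\min}/\varepsilon)$ rounds. At $O(n^2)$ operations per iteration, one processor then needs $O(n^4h_{\min}/\varepsilon)$ operations. This equals the time bound from part (b) for AAA on $n$ processors.

*Theorem 2:* Let $\nu$ and $q$ be positive integers with $\nu$ even and $F=\nu q\ge16$. Let $0<\varepsilon\le2^{-13}$. There is a network satisfying (A1) and (A2) with $\nu+q+3$ nodes, $\nu$ origins, and $F$ OD pairs of unit demand. Each pair is joined by exactly two paths, of three links each. For every fixed round-robin order, the following hold.

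(a) There is an initial routing from which every run satisfying (2) needs $\Omega(\theta F/\varepsilon)$ rounds to become $\varepsilon$-accurate. Each update may be any feasible change of the current origin's path flows.

(b) From the same routing, every OSA run satisfying (3) with $a\ge2q$ needs
$$\Omega\Big(\frac1\varepsilon\Big(a+\frac{F^2}{\chi a}\Big)\Big)\text{ rounds.}$$

(c) Suppose that all $\alpha_p$ equal $1/a$, where $2q\le a\le F/16$ and $ae^{-F/(2a)}\le2^{11}\varepsilon$. Then $\Omega(F^2/(a\varepsilon))$ rounds are also needed from a single-path routing that does not depend on the order.

The runs in (a) and (b) satisfy (A3), with $D'_{\max}$ depending only on $\theta$ in (a). The run in (c) violates (A3) in its first round, which starts with an overloaded link.

Part (a) covers Armijo backtracking with any scaling, as well as exact minimization over the flows of one origin. For $h=O(1)$ and $F\ge n$, Theorem 1(a) matches it with $a=\Theta(F)$. Part (c) shows that choosing a different fixed order does not avoid the slow behavior.

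*Theorem 3:* Let $\chi,F\ge1$, let $\nu\ge8\chi F$ be an integer, and let $\nu^{-2}\le\varepsilon\le2^{-13}$. There is a network of diameter two with $4\nu+3$ nodes, $\nu$ origins, unit demands, and M/M/1 links of capacities 2 and 4. Each OD pair has two given paths of at most three links, and the initial routing uses minimum-hop paths.

Fix any $\tau\in\{1,\dots,\nu\}$ and any $a>0$. Suppose that a GP run updates $\tau$ origins per iteration, chosen in any way, satisfies (3), and keeps all link flows at most $F$. Then it needs $\Omega(\nu^2/(\chi F\varepsilon))$ iterations to become $\varepsilon$-accurate. Every such run with $a\ge5\tau\nu$ keeps all link flows below 3.

Here $N_{\max}=\Theta(n^2)$. For constant stepsizes, the bound of [1] can therefore be improved to $O(N_{\max}/\varepsilon)$ on networks of bounded diameter, and no further.

*Corollary 1:* Let $16\le F\le n^2/9$ and $n^{-2}\le\varepsilon\le2^{-13}$. Consider runs on networks with at most $n$ nodes that satisfy (A1)–(A3), with sufficiently generous fixed constants, with $h=O(1)$, and with link flows at most $F$. Use (3) with bounded $\chi$, taking $a=Cn$ for OSA and $a=Cn^2$ for AAA, where $C$ is a sufficiently large constant. For large $n$, the worst-case complexities are $\Theta((n+F^2/n)/\varepsilon)$ rounds for OSA and $\Theta(n^2/\varepsilon)$ iterations for AAA.

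*Proof:* Lemma 1 and Theorem 1 give the upper bounds. For OSA, apply Theorem 2(b) with $\nu=q$ equal to the largest even integer not exceeding $\sqrt F$.

For AAA, apply Theorem 3 with flow bound 3, $\tau=\nu=\lfloor(n-3)/4\rfloor$, and accuracy $\max\{\varepsilon,\nu^{-2}\}=\Theta(\varepsilon)$. An $\varepsilon$-accurate routing also meets this accuracy. **Q.E.D.**

With large link flows, the obstacle to parallel speedup survives adaptive stepsizes as well.

*Theorem 4:* Let $F=\nu q\ge4$ and $0<\varepsilon\le2^{-13}$. There is a network satisfying (A1) and (A2) with $\nu+q+6$ nodes and $F$ OD pairs of unit demand, each joined by exactly four paths of five links. From a suitable initial routing, every GP run satisfying (2) needs $\Omega(\theta F/\varepsilon)$ iterations, provided that all pairs break ties by a common rule. The pairs updated and their stepsizes $\alpha_p\ge0$ may be chosen arbitrarily at each iteration.

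For $\nu=q=\Theta(n)$, this is $\Omega(n^2/\varepsilon)$. Theorem 1(c) gives random OSA the same order with one origin per iteration.

## IV. PROOF OF THE UPPER BOUNDS

Theorem 1 follows from two lemmas, both under its hypotheses.

*Lemma 2:* Suppose that every OD pair is updated once, not necessarily at the same time. Measure $x_p$ and $\tilde d_p$ just before the update of the pair, and let $G$ be the total gain. Then
$$\sum_px_p\tilde d_p\le A\sqrt{a|W|G},\qquad A=\sqrt{r_{\max}D'_{\max}}+r_{\max}\sqrt\chi .$$

*Proof:* The paths with $\sigma_p=x_p$ contribute at most $G$. They also contribute at most $r_{\max}hD'_{\max}|W|$. Their contribution is thus at most the geometric mean of these bounds, and $h\le a$.

Every other path has $\sigma_p\tilde d_p=\alpha_p\tilde d_p^2\ge\tilde d_p^2/(\chi a)$. Since $\sum_px_p^2\le r_{\max}^2|W|$, the Cauchy–Schwarz inequality bounds their contribution by $r_{\max}\sqrt{\chi a|W|G}$. **Q.E.D.**

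*Lemma 3:* Suppose that some optimal routing $x^*$ has link flows at most $F$. If an OSA round starts at $x$ and has total gain $G$, then
$$D(x)-D^*\le\Big(A\sqrt a+4hFD''_{\max}\sqrt{J/a}\Big)\sqrt{|W|G}.$$

*Proof:* Let $\hat d_p$ be the length of $p$ just before its pair is updated. Let $\eta_e$ be $D''_{\max}$ times the sum of the absolute changes of $f_e$ during the round. Then $|d_p(x)-\hat d_p|\le\sum_{e\in p}\eta_e$. By convexity,
$$\begin{aligned}
D(x)-D^*&\le\sum_pd_p(x)(x_p-x_p^*)\\
&\le\sum_p\hat d_p(x_p-x_p^*)+\sum_p(x_p+x_p^*)\sum_{e\in p}\eta_e\\
&\le\sum_p\tilde d_px_p+\sum_e\eta_e(f_e+f_e^*).
\end{aligned}$$
The last line uses $\sum_{p\in P_w}(x_p-x_p^*)=0$ and $\tilde d_px_p^*\ge0$. Lemma 2 bounds its first sum.

The second sum weights each link by its flow, whatever the number of paths through it. It is at most $2F\sum_e\eta_e$. A transfer $\sigma_p$ changes at most $2h$ links, and at most $J|W|$ transfers are nonzero. By (4),
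$$\sum_e\eta_e\le2hD''_{\max}\sum_p\sigma_p\le2hD''_{\max}\sqrt{J|W|G/a}.$$
**Q.E.D.**

*Proof of Theorem 1:* Let $u_m$ be the value of $D-D^*$ after $m$ rounds. Under the hypothesis of Lemma 3, condition (2) gives
$$u_{m+1}\le u_m-\theta u_m^2/K,\qquad K=O\big(|W|(a+h^2F^2/a)\big).$$
While $u_{m+1}>0$, it follows that $1/u_{m+1}\ge1/u_m+\theta/K$. Hence $u_m\le K/(\theta m)$.

To verify that hypothesis, first use this argument with $F$ replaced by the trivial bound $\sum_wr_w$. It shows that $u_m\to0$. Any limit point of the iterates is therefore optimal and has link flows at most $F$. Part (a) now follows from (5).

For AAA, all lengths are measured at one point. Thus $D-D^*\le\sum_px_p\tilde d_p$, and the recursion holds with $K=A^2a|W|$. This proves (b).

For (c), we use the usual argument for randomized coordinate descent [10]. At any routing, the gains that the individual origins would obtain sum to at least $(D-D^*)^2/K$, with $K$ as in (b). The expected gain is at least $1/n$ of this sum. By Jensen's inequality, the recursion holds for the expected error, with $nK$ in place of $K$. **Q.E.D.**

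## V. LOWER BOUNDS FOR THE ROUND-ROBIN ORDER

The *dumbbell* has origins $s_1,\dots,s_\nu$, destinations $t_1,\dots,t_q$, and nodes $u,u',v$. Each pair $(s_i,t_j)$ has unit demand, an upper path $s_i\to u\to v\to t_j$, and a lower path $s_i\to u'\to v\to t_j$. Put
$$\kappa=2^{11}\varepsilon\le1/4,\qquad\delta=\kappa/q.$$
The links leaving the origins cost $f+\delta f^2/4$, and the links entering the destinations cost $f$. The backbone links $(u,v)$ and $(u',v)$ cost
$$\phi(f)=f+\int_0^f\log\big(1+e^{z-F/2}\big)\,dz.\tag{6}$$
This function is nearly linear below $F/2$ and nearly quadratic above it. It satisfies $\phi'\ge1$, $0<\phi''<1$, and $\phi(F/2)\le F/2+1$. Moreover,
$$\phi'(F/2+S)-\phi'(F/2-S)=S.$$

Let $q/2+X_i$ be the total flow of $s_i$ on its upper paths, so that $|X_i|\le q/2$. Let $S=\sum_iX_i$. Then
$$D-D^*=\frac{S^2}2+\frac\delta2\sum_iX_i^2,\qquad D^*\le3F+2+\frac{\kappa F}8\le4F.\tag{7}$$
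For each pair of origin $s_i$, the upper path is longer than the lower one by $g=S+\delta X_i$. Changing $X_i$ by $\xi$ changes the cost by $g\xi+(1+\delta)\xi^2/2$. Condition (2) therefore forces
$$\xi=-\beta g,\qquad0\le\beta\le2(1-\theta)/(1+\delta).\tag{8}$$
Conversely, a step $\xi=-\beta g$ with $0\le\beta\le1/2$ lowers the cost by at least $\beta g^2/2$.

With $U=-S/\delta$, such a step reads
$$X_i'=(1-\beta\delta)X_i+\beta\delta U,\qquad U'=(1-\beta)U+\beta X_i.\tag{9}$$
The backbone thus acts as a small buffer that passes imbalance from one origin to the next. An imbalance that varies slowly along the update order travels around that order and loses very little energy.

To measure this wave, number the origins in update order and put
$$\omega=e^{2\pi\sqrt{-1}/\nu},\qquad Z=\sum_{i=1}^\nu\omega^iX_i.$$
We have $|Z|^2\le\nu\sum_iX_i^2$. By (7), an $\varepsilon$-accurate routing has $|Z|^2\le8\varepsilon F^2/\kappa$, that is,
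$$|Z|\le F/16.\tag{10}$$
The cost never increases in the runs considered, so it suffices to test (10) at the ends of rounds.

Iteration $k=m\nu+i$ updates $s_i$. Write $g_k$ for the value of $g$ before it, $S_k$ for the value of $S$ after it, and $Z_m$ for the value of $Z$ after $m$ rounds. Put $V_m=Z_m-S_{m\nu}$ and $\zeta=\omega^{-1}-1$, so that $|\zeta|\le2\pi/\nu$.

*Lemma 4:* For arbitrary updates,
$$V_{m+1}-V_m=\zeta\sum_{i=1}^\nu\omega^iS_{m\nu+i-1},\tag{11}$$
$$|V_{m+1}|\ge|V_m|-\frac{2\pi}\nu\Big(\sum_{i=1}^\nu|g_{m\nu+i}|+\delta|S_{m\nu}|\Big).\tag{12}$$

*Proof:* The change of $X_i$ in the round is $S_{m\nu+i}-S_{m\nu+i-1}$. Summation by parts, with $\omega^\nu=1$, gives (11).

Now substitute $S_{m\nu+i-1}=g_{m\nu+i}-\delta X_i$, where $X_i$ still has its value from the start of the round. This gives
$$V_{m+1}=(1-\delta\zeta)V_m+\zeta\sum_{i=1}^\nu\omega^ig_{m\nu+i}-\delta\zeta S_{m\nu}.$$
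Since $\operatorname{Re}\zeta\le0$, we have $|1-\delta\zeta|\ge1$, and (12) follows. **Q.E.D.**

*Lemma 5:* Suppose that $|Z|\ge F/7$ at the start of a round. Suppose that from then on $|S|\le\kappa/2$, and every step is $\xi=-\beta g$ with $0<\beta_0\le\beta\le1/2$. Then $\Omega(\beta_0\nu F/\varepsilon)$ further rounds are needed.

*Proof:* Count rounds from that point, and suppose that (10) holds after $T$ of them. By (7), the initial error is at most $\kappa^2/8+\kappa F/8\le\kappa F/4$. Each step lowers the cost by at least $\beta_0g_k^2/2$, so
$$\sum_kg_k^2\le\frac{\kappa F}{2\beta_0}.$$
Also, $|V_0|-|V_T|\ge F/7-F/16-\kappa\ge F/16$. Sum (12) and apply the Cauchy–Schwarz inequality to the $\nu T$ values $|g_k|$. Since $\delta\le1$,
$$\frac F{16}\le\pi\sqrt{\frac{2T\kappa F}{\nu\beta_0}}+\frac{\pi T\kappa}\nu.$$
One of the two terms is at least $F/32$. In either case $T\ge\beta_0\nu F/(2048\pi^2\kappa)$. **Q.E.D.**

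*Proof of Theorem 2:* For (a) and (b), let each pair send $3/4$ on its upper path if $i\le\nu/2$, and $1/4$ otherwise. Then $X_i=\pm q/4$, $S=0$, and
$$|Z_0|=\frac q{2\sin(\pi/\nu)}\ge\frac F{2\pi}>\frac F7.\tag{13}$$
By (10), $Z$ must move by more than $F/7-F/16=9F/112$.

*Part (a).* We claim that $|S|\le R:=\kappa/(2\theta)$ at all times. By (8),
$$S'=(1-\beta)S-\beta\delta X_i,\qquad|\delta X_i|\le\kappa/2\le R.$$
If $\beta\le1$, the bound is preserved by convexity. If $1<\beta\le2-2\theta$, then $|S'|\le(1-2\theta)R+\kappa=R$. This proves the claim, and with it (A3).

By (11), $V$ moves by at most $2\pi R$ per round. For $T\ge1$, it follows that $|Z_T-Z_0|\le2\pi RT+R\le8RT$. Hence $T\ge\theta F/(50\kappa)$.

*Part (b).* Rule (1) gives $\xi=-\beta g$ with $\beta\le q/a\le1/2$. The new values in (9) are convex combinations of the old ones. Thus $|X_i|\le q/4$ and $|U|\le q/4$ throughout. In particular, $|S|\le\kappa/4$, $|g|\le\kappa/2$, and (A3) holds.

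One round moves $Z$ by at most $\nu(q/a)(\kappa/2)=F\kappa/(2a)$. So at least $a/(7\kappa)$ rounds are needed.

For the other term, note that the longer paths of the current origin carry at least $q/4$ in total. Each has $x_p\le1$, and $|g|/(\chi a)\le1$. Therefore
$$|\xi|=\sum_p\min\{x_p,\alpha_p|g|\}\ge\frac{|g|}{\chi a}\sum_px_p\ge\frac{q|g|}{4\chi a},$$
where the sums run over those longer paths. Lemma 5 applies with $\beta_0=q/(4\chi a)$ and gives $\Omega(F^2/(\chi a\varepsilon))$ rounds.

*Part (c).* Start with all demand on the upper paths. We show that the first round creates the wave by itself.

In that round $g_i=S_{i-1}+\kappa/2$, and we use the same formula to define $g_{\nu+1}$ for the present argument. Origin $i$ moves $\mu_i=\min\{q,qg_i/a\}$ to its lower paths. Thus
$$g_1=F/2+\kappa/2,\qquad g_{i+1}=g_i-\mu_i\ge0.$$
We have $g_{\nu/2+1}\le a$. Otherwise, each of the first $\nu/2$ origins would have moved $q$, leaving $g_{\nu/2+1}=\kappa/2\le a$. Consequently,
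$$0\le g_{\nu+1}\le a(1-q/a)^{\nu/2}\le ae^{-F/(2a)}\le\kappa,$$
so $|S_\nu|\le\kappa/2$.

After this round, compare $X$ with the vector equal to $-q/2$ on the first half of the origins and $q/2$ on the second half. Their $l_1$ distance is
$$\sum_{i\le\nu/2}(q-\mu_i)+\sum_{i>\nu/2}\mu_i\le2g_{\nu/2+1}\le2a.$$
As in (13), we obtain $|Z_1|\ge F/\pi-2a>F/7$.

From now on, the pairs of each origin carry equal flows. With $\beta=q/a$, the values in (9) stay in $[-q/2,q/2]$, so the projection in (1) never shortens a step. Lemma 5 applies with $\beta_0=q/a$. **Q.E.D.**

The slowdown relative to AAA occurs on this very network. From the routing of (a), AAA with all $\alpha_p=1/(6F)$ keeps $S=0$ by symmetry. By Lemma 1 and Theorem 1(b), it needs only $O(F/\varepsilon)$ iterations. OSA with its own stepsize of order $1/q$ needs $\Omega(\nu F/\varepsilon)$ rounds.

## VI. LOWER BOUNDS FOR PARALLEL UPDATES

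Upper bounds for parallel coordinate descent shorten the step as more coupled blocks move together [11]. The next two constructions show that, in routing, this loss can cancel the whole benefit of parallelism.

*Proof of Theorem 3:* The network has nodes $s_i,u_i,t_i,t'_i$ for $i\in\mathbb Z_\nu$, and nodes $v,v'$. One further node is joined to all others in both directions and lies on no given path. It only serves to make the diameter two. There are two families of OD pairs, which use disjoint sets of links. All capacities are 4 except where stated.

*The first family limits the stepsize.* Each pair $(s_i,t'_j)$ has a direct link of capacity 2 and a detour $s_i\to v\to v'\to t'_j$. It starts on the direct link, whose length is then 2, while the detour has length $3/4$.

The first iteration puts at least $\tau\nu\min\{1,1/(\chi a)\}$ on $(v,v')$. This amount is at most $F<\nu$, so
$$\frac{\tau\nu}a\le\chi F,\qquad\frac1a\le\frac18.\tag{14}$$

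A detour receives flow only when its length is at most 2, which requires $f_{vv'}\le4-\sqrt2$. One iteration adds at most $2\tau\nu/a$ to this link. If $a\ge5\tau\nu$, the link therefore stays below 3, and so do the other detour links. All remaining links carry at most 2, as we will see. This proves the last assertion of the theorem.

*The second family converges slowly.* Each pair $(s_i,t_j)$ sends $1/2+y_{ij}$ along $s_i\to u_{i+j}\to t_j$, and $1/2-y_{ij}$ along $s_i\to u_{i+j+1}\to t_j$. The links $(s_i,u_{i+j})$ and $(u_{i+j},t_j)$ carry, respectively,
$$1+y_{ij}-y_{i,j-1}\qquad\text{and}\qquad1+y_{ij}-y_{i-1,j}.$$
These flows lie in $[0,2]$, where the second derivative of $f/(4-f)$ lies in $[1/8,1]$. Their average is always 1, so $y=0$ is optimal for this family.

Let $\Phi(y)$ be the excess cost of the family. Let $\mathcal L$ be the Laplacian of the $\nu\times\nu$ torus, which has norm at most 8. Taylor expansion of each link cost at 1 gives
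$$\tfrac1{16}\,y^T\mathcal Ly\le\Phi(y)\le\tfrac12\,y^T\mathcal Ly.\tag{15}$$
Also $D-D^*\ge\Phi$. Routing the first family directly, with $y=0$, shows that $D^*\le5\nu^2/3$.

Consider the numbers $4\sin^2(\pi l/\nu)$ for $1\le l\le\nu/4$. The first is at most $40\varepsilon$, the last exceeds $1/2$, and consecutive ratios are at most 4. So one of them, say $\lambda$, lies in $[2^{12}\varepsilon,2^{14}\varepsilon]$. For the corresponding $l$, start at
$$y^0_{ij}=\tfrac14\cos(2\pi lj/\nu).$$
Then $\mathcal Ly^0=\lambda y^0$, $\|y^0\|^2=\nu^2/32$, and $\Phi(y^0)\le\lambda\nu^2/64$.

If $y\cdot y^0\ge\|y^0\|^2/2$, then (15) gives $\Phi(y)\ge\lambda\nu^2/2048>\varepsilon D^*$. Accuracy thus requires $(y^0-y)\cdot y^0>\nu^2/64$, and hence
$$\|y-y^0\|_1>\nu^2/16.\tag{16}$$

Let $G$ now count the gain in the second family only. By (4) and (14), an iteration lowers $\Phi$ by at least $G-4\sum_p\sigma_p^2\ge G/2$. The sum of all $\sigma_p^2$ in this family over the run is therefore at most $2\Phi(y^0)/a$.

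In $T$ iterations, the family makes at most $T\tau\nu$ transfers. By (16), the Cauchy–Schwarz inequality, and (14),
$$\frac{\nu^4}{256}\le T\tau\nu\cdot\frac{2\Phi(y^0)}a\le\frac{T\chi F\lambda\nu^2}{32}.$$
Thus $T\ge\nu^2/(8\chi F\lambda)\ge\nu^2/(2^{17}\chi F\varepsilon)$. **Q.E.D.**

The last proof uses a zigzag of the kind known to slow the Frank–Wolfe method [12]. Here it arises because all pairs choose the same route.

*Proof of Theorem 4:* Join $\nu$ origins to $q$ destinations through the layers
$$s_i\to v_0\to\{v_1,v_1'\}\to\{v_2,v_2'\}\to v_3\to t_j,$$
with all links between consecutive layers present. The two links leaving $v_0$ and the two links entering $v_3$ have the cost (6). The crossing links $(v_1,v_2')$ and $(v_1',v_2)$ cost $(1+12\varepsilon)f$. All other links cost $f$.

Let $F/2+S_1$ and $F/2+S_2$ be the flows on $(v_0,v_1)$ and $(v_2,v_3)$. Let $H$ be the total flow on the crossing links. Then
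$$D-D^*=\tfrac12(S_1^2+S_2^2)+12\varepsilon H,\qquad D^*\le5F+4\le6F.$$
Initially, split each demand equally between its two crossing paths. The error is then $12\varepsilon F$, and $H=F$. Accuracy requires $H\le F/2$, so at least $F/2$ units must be moved.

At any iteration, all pairs see the same four route lengths and choose the same route from $v_0$ to $v_3$. All transfers therefore change $S_1$ in a common direction or not at all, and likewise $S_2$. Every transferred unit changes at least one of the two. The amount $\mu$ moved in the iteration thus satisfies $\mu\le|\Delta S_1|+|\Delta S_2|$.

The cost decreases by exactly $E=G-\frac12(\Delta S_1)^2-\frac12(\Delta S_2)^2$. Condition (2) gives $G\le E/\theta$, so
$$\mu^2\le2(\Delta S_1)^2+2(\Delta S_2)^2\le4G\le4E/\theta.$$
Over $T$ iterations, the decreases $E$ sum to at most $12\varepsilon F$. The Cauchy–Schwarz inequality gives $(F/2)^2\le48T\varepsilon F/\theta$, that is, $T\ge\theta F/(192\varepsilon)$. **Q.E.D.**

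## VII. CONCLUSION

For bounded path lengths, we have found matching bounds for both update policies of GP routing. The number of paths through a link determines which stepsizes are safe. The flow through the link determines the penalty for a fixed update order.

With bounded capacities that penalty is negligible, and sequential OSA has the same worst-case time as parallel AAA. With a heavily used backbone, the long step that makes OSA attractive can make it $n$ times slower than AAA. Shortening the step to order $1/F$ removes this excess. Among rules satisfying Armijo's condition, any further worst-case gain requires giving up the fixed order, as random OSA does.

These are worst-case statements, and they do not exclude parallel speedup on a particular network. Two questions remain open. Our constructions have $h\le5$, so they do not settle the dependence on the diameter. Also, Theorem 3 uses given path sets and stepsizes of one fixed order. We do not know whether it extends, with bounded capacities, to unrestricted path sets or to arbitrary line searches.

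## APPENDIX

*Proof of Lemma 1:* The change $\Delta f_e$ of a link flow is a signed sum of at most $B$ transfers. Each transfer occurs in at most $2h$ such sums. By the Cauchy–Schwarz inequality and (4),
$$\sum_e(\Delta f_e)^2\le2hB\sum_p\sigma_p^2\le2hBG/a.$$
Taylor's theorem now gives
$$D(x)-D(x')\ge G-D''_{\max}hBG/a\ge G/2.$$
**Q.E.D.**

## REFERENCES

[1] W. K. Tsai, J. K. Antonio, and G. M. Huang, "Complexity of gradient projection method for optimal routing in data networks," *IEEE/ACM Trans. Networking*, vol. 7, no. 6, 1999.

[2] D. P. Bertsekas, "Optimal routing and flow control methods for communication networks," in *Analysis and Optimization of Systems*, A. Bensoussan and J. L. Lions, Eds. New York: Springer-Verlag, 1982, pp. 615–643.

[3] D. P. Bertsekas, B. Gendron, and W. K. Tsai, "Implementation of an optimal network flow algorithm based on gradient projection and a path flow formulation," MIT, LIDS Rep. P-1364, 1984.

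[4] A. Beck and L. Tetruashvili, "On the convergence of block coordinate descent type methods," *SIAM J. Optim.*, vol. 23, pp. 2037–2060, 2013.

[5] R. Sun and M. Hong, "Improved iteration complexity bounds of cyclic block coordinate descent for convex problems," arXiv:1512.04680, 2015.

[6] T. Radzik, "Fast deterministic approximation for the multicommodity flow problem," *Math. Program.*, vol. 78, pp. 43–58, 1997.

[7] R. Sun and Y. Ye, "Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version," *Math. Program.*, vol. 185, pp. 487–520, 2021.

[8] C.-P. Lee and S. J. Wright, "Random permutations fix a worst case for cyclic coordinate descent," arXiv:1607.08320, 2016.

[9] Y. Kamri, F. Glineur, J. M. Hendrickx, and I. Necoara, "On the worst-case analysis of cyclic block coordinate descent type algorithms," arXiv:2507.16675, 2025.

[10] Y. Nesterov, "Efficiency of coordinate descent methods on huge-scale optimization problems," *SIAM J. Optim.*, vol. 22, pp. 341–362, 2012.

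[11] P. Richtárik and M. Takáč, "Parallel coordinate descent methods for big data optimization," *Math. Program.*, vol. 156, pp. 433–484, 2016.

[12] M. D. Canon and C. D. Cullum, "A tight upper bound on the rate of convergence of the Frank–Wolfe algorithm," *SIAM J. Control*, vol. 6, pp. 509–516, 1968.
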